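\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Top}{Top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\pe}{\preccurlyeq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Adaptive Clustering with Unknown Spherical Variances\\ near the Low-Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
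\maketitle

\begin{abstract}
We cluster $n$ independent Gaussian vectors of $\R^p$. Each has its own unknown spherical variance, at most $\sigma^2$, and its own mean, within $\delta$ of the center of its group. Take $K$ groups of comparable sizes, none a singleton, with $p\ge K$ and $p\gtrsim\log^4n$, and fix $\eta>0$. We compute in polynomial time a hierarchy of partitions that contains the true one with high probability, once the squared distances between centers exceed
\[
C_\eta\Big(\delta^2+\sigma^2\log n+\sigma^2\min\Big\{n^\eta\big(\sqrt{pK^2/n}+K/n^{1/4}\big),\ \sqrt{p\log n}\Big\}\Big).
\]
Up to $n^\eta$ and logarithms, the noise terms match the low-degree lower bounds known for $\delta=0$ and a common variance. In that special case we obtain a conjecture of Carpentier and Verzelen up to a factor $n^{o(1)}$, and up to logarithms outside a critical window. The procedure uses neither $K$, $\delta$ nor the variances. If $\delta\le\sigma\sqrt{\log n}$, it also selects $K$. These results follow from a theorem on recovering the neighborhood graph of a cloud of means of any shape, in which every point has many close neighbors.
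\end{abstract}

\section{Introduction}

How far apart must $K$ groups be for an efficient algorithm to separate them? Royer \cite{royer} asked this in a model more flexible than a mixture. The noise level may change from one observation to the next, the means of a group may spread over a ball of radius $\delta$, and $K$ may be unknown. He showed that unequal variances bias $K$-means, and he corrected its semidefinite relaxation with a device from \cite{pecok}. For spherical noise, equal groups and $\delta\lesssim\sigma\sqrt{\log n}$, his condition on the separation $\Delta$ between centers is
\begin{equation}\label{eq:royer}
\Delta^2/\sigma^2\gtrsim K+\log n+\sqrt{(K+\log n)pK/n}.
\end{equation}
He left two questions open: the right dependence on $K$ beyond $K\approx\log n$, and a data-driven choice of the penalty that replaces the knowledge of $K$.

The first question has since been studied closely for mixtures with a common spherical variance and $\delta=0$. The lower bounds of Even, Giraud and Verzelen \cite{egv24,egv25} and of Carpentier and Verzelen \cite{cv} show that, for $p\ge K$, low-degree polynomials fail below
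\begin{equation}\label{eq:cv}
\Delta^2/\sigma^2\approx1+\min\big\{\sqrt{pK^2/n}+K/n^{1/4},\ \sqrt p\big\},
\end{equation}
up to logarithms. The rate \eqref{eq:cv} is attained in \cite{cv} for a particular prior with orthogonal centers. Conjecture~1 there states that it is attainable for all centers. Spectral methods reach it with $\sqrt K$ in place of $K/n^{1/4}$ \cite{egv25}. Methods based on high-order moments allow smaller separations \cite{hl,kss,ll,dk}, and density estimation needs none \cite{dodao}, but their guarantees ask for a large polynomial or quasi-polynomial number of observations.

This paper shows that \eqref{eq:cv} is attainable up to an arbitrarily small power of $n$, for all centers, in the whole of Royer's model with spherical Gaussian noise. All $n$ variances are unknown, and $\delta$ may be a small constant fraction of $\Delta$. The estimator in fact recovers a neighborhood graph of the noiseless means, so it also separates groups that are far from any center. When $\delta\le\sigma\sqrt{\log n}$ and $p\gtrsim\log^4n$, a stopping rule finds $K$ with no penalty to calibrate.

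We borrow several ideas. Iterated projections of tensor powers, applied to the difference of two observations, are due to Liu and Li \cite{ll}; see also \cite{dk} and the tensor-train format \cite{oseledets}. Obtaining independent views by splitting coordinates is classical \cite{ahk,hk}. The quadruple statistic and the diagonal correction of the Gram matrix come from \cite{pecok,royer}. Three ingredients are specific to this work. A correction of each tensor factor removes the unknown variance and preserves positivity. Trace bounds replace the low rank of the moments, which is lost when $\delta>0$. Leaving a small part of the bias uncorrected gives the exponent $1/4$.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $|v|$ for the Euclidean norm and $|A|_{op}$ for the operator norm. The semidefinite order is $\pe$. For a subspace $W$, $\Pi_W$ is the orthogonal projection, and $[A]_W$ is $\Pi_WA\Pi_W$ viewed as an operator on $W$. The symbol $\lesssim$ hides an absolute constant, and $C$ is an absolute constant that may vary. The constants $c_*,c_0,c_1,\dots$ are absolute, and $\eps:=1/2000$. Throughout, $n$ exceeds an absolute constant. Running times count real arithmetic operations, Gaussian draws and eigendecompositions.

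\section{Probabilistic modeling}

\begin{hyp}\label{hyp}
The observations are $X_a=\nu_a+\sigma_aZ_a\in\R^p$, $a\in[n]$, where the $Z_a$ are independent standard Gaussian vectors. The $\nu_a\in\R^p$ and $\sigma_a\ge0$ are deterministic and unknown, and $\sigma:=\max_a\sigma_a>0$.
\end{hyp}

\begin{definition}[after \cite{royer}]
Let $\cG=\{G_1,\dots,G_K\}$ be a partition of $[n]$. The data are $(\cG,\boldsymbol\mu,\delta)$-clustered if $|\nu_a-\mu_k|\le\delta$ whenever $a\in G_k$. The separation is $\Delta:=\min_{k\ne l}|\mu_k-\mu_l|$.
\end{definition}

Our analysis needs only a local property. We identify a graph on $[n]$ with its set of edges, and call $|\nu_a-\nu_b|$ the \emph{length} of the edge $\{a,b\}$.

\begin{definition}
The neighborhood graph $\cN(\ell)$ consists of all edges of length at most $\ell$. For $m\ge2$, the means are $(m,\ell)$-dense if every vertex of $\cN(\ell)$ has at least $m-1$ neighbors.
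\end{definition}

Clustered data with groups of size at least $m$ are $(m,2\delta)$-dense. If $\Delta>2\delta+r$, any graph $\cE$ with $\cN(2\delta)\subset\cE\subset\cN(r)$ is the union of the cliques on $G_1,\dots,G_K$. We therefore look for such a graph with $r$ as small as possible. The answer involves
\begin{equation}\label{eq:psi}
\bar K:=\frac nm,\qquad \psi:=\sqrt{\frac{p\bar K^2}{n}}+\Big(\frac{\bar K^3\min(\bar K,p)}{n}\Big)^{1/4}.
\end{equation}
For groups of comparable sizes and $p\ge K$, $\psi$ is of order $\sqrt{pK^2/n}+K/n^{1/4}$.

\section{Exact recovery with high probability}\label{sec:main}

The estimator starts from the complete graph and deletes edges. It returns the decreasing \emph{chain} of graphs that it visits. Its only input besides the data is a tensor order $T$, an integer with $2\le T\le\log n$. Put
\[
\omega:=(e\log n/T)^T,\qquad\text{so that }\ \omega\ge\max(e^T,\log n).
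\]

\noindent\textbf{Blocks.} If $p<c_0\log^4n$, set $X^0_a:=X_a$, run the peeling step below until the graph is empty, and stop. Otherwise apply one Haar-distributed rotation to all observations. Let $X_a^0$ consist of the first $\lfloor p/2\rfloor$ coordinates of $X_a$, multiplied by $\sqrt{p/\lfloor p/2\rfloor}$, and define
\begin{gather*}
\hs^2:=\frac2p\max_a\min_{b\ne a}|X_a^0-X_b^0|^2,\qquad R_j^2:=4^{-j}c_2\hs^2\sqrt{p\log n},\\
J:=\min\big\{\lceil\log_2n\rceil,\ \lfloor\tfrac14\log_2(p/\log n)\rfloor\big\}.
\end{gather*}
For each $j=0,\dots,J-1$, reserve $T$ blocks of $q_j:=\lfloor p/(4T(J-j)^2)\rfloor$ further coordinates. All blocks are disjoint, which is possible since $T\sum_jq_j\le p/2$.

\medskip\noindent\textbf{Peeling.} The \emph{score} of an edge $\{a,b\}$ in the current graph is the maximum of $\langle X^0_a-X^0_b,X^0_c-X^0_d\rangle$ over neighbors $c$ of $a$ and $d$ of $b$, with $a,b,c,d$ distinct. It is $0$ if there is no such choice. Delete an edge of largest score, and repeat until all scores are smaller than $R_0^2/2$. Call the resulting graph $\cE_0$.

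\medskip\noindent\textbf{Rounds.} For $j=0,\dots,J-1$, the graph $\cE_{j+1}$ is obtained by testing every edge $\{a,b\}$ of $\cE_j$. Write $R=R_j$ and $q=q_j$. Let $S$ be the set of vertices other than $a,b$ that are adjacent to $a$ or $b$ in $\cE_j$. For $t\in[T]$, let $Y_c^t\in\R^q$ be the $t$-th block of round $j$ of $X_c$, multiplied by $\sqrt{p/q}/(4R)$. Put $g^t:=Y_a^t-Y_b^t$ and
\begin{equation}\label{eq:tau}
s^2:=\frac{\hs^2p}{16qR^2},\qquad
\tau:=\omega^{c_3}\Big(\sqrt n+s^2\sqrt{nq}+\min\big\{s^2n^{3/4},(s^8n^2q)^{1/3}\big\}\Big).
\end{equation}

If $q\ge c_*n$, we use the \emph{Gram test}. Let $\mathbf Y^t$ have rows $Y_c^t$, $c\in S$, and let $P_0$ be the projection of $\R^S$ onto the vectors with zero sum. Form the corrected Gram matrix
\[
H:=P_0\big(\mathbf Y^1(\mathbf Y^1)^\top-\widehat\Gamma\big)P_0,\qquad
\widehat\Gamma:=\diag\big(\langle Y_c^1-Y_a^1,Y_c^1-Y_b^1\rangle\big)_{c\in S}.
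\]
With $(\lambda_i,v_i)$ its eigenpairs, let $Q:=\sum_{\lambda_i>\tau}\lambda_i^{-1/2}v_iv_i^\top$. Delete the edge if $|Q\mathbf Y^2g^2|>1/400$.

If $q<c_*n$, we use the \emph{tensor test}. Draw disjoint folds $F_{-1},F_0,\dots,F_T\subset S$ in this order. Each fold takes every index not yet used independently with probability $\beta:=1/(2T+4)$. Recenter each block by subtracting its average over $F_{-1}$ (zero if this fold is empty). For $y\in\R^q$ let
\[
M(y):=yy^\top+\frac{1-|y|^2}{q}I,\qquad \overline M(y):=yy^\top+\frac{1+|y|^2}{q}I,
\]
and for a fold $F$, a set $L\subset[T]$ and $\gamma\in(0,1]$, let
\[
\widehat C(F,L,\gamma):=\frac1\beta\sum_{c\in F}\Big(\bigotimes_{t\in L}M(Y_c^t)+\gamma\bigotimes_{t\in L}\overline M(Y_c^t)\Big).
\]
Let $\Top(A,W)$ be the span of the eigenvectors of $[A]_W$ with eigenvalue larger than $\tau$, keeping at most $n$ of them. Set $\gamma_0:=\min\{1,\tau/(32ns^2)\}$, $\gamma_1:=\min\{1,\tau/(8\cdot5^Tns^4)\}$, $V_0:=\R$, and for $t\in[T]$
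\[
U_t:=\Top\big(\widehat C(F_0,\{t\},\gamma_0),\R^q\big),\qquad W_t:=V_{t-1}\otimes U_t,\qquad
V_t:=\Top\big(\widehat C(F_t,[t],\gamma_1),W_t\big).
\]
Delete the edge if $|\Pi_{V_T}(g^1\otimes\dots\otimes g^T)|>800^{-T}n^{-13}$.

No large tensor is formed. Indeed $[A\otimes A']_{W_t}=[A]_{V_{t-1}}\otimes[A']_{U_t}$, so all compressions and projections are computed recursively in dimension at most $n^2$. The running time is a polynomial in $n$ and $p$ whose degree does not depend on $T$.

The role of $M$ is explained by the identity
\begin{equation}\label{eq:M}
\E M(\theta+\varsigma Z)=\theta\theta^\top+\frac{1-|\theta|^2}{q}I,\qquad Z\sim N(0,I_q).
\end{equation}
The noise level $\varsigma$ has disappeared. If $|\theta|\le1$, the right side dominates $\theta\theta^\top$ and has trace one, and tensor products inherit both properties. The graph from the previous round is what guarantees $|\theta|\le1$.

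We can now state the main result. Define
\begin{align}
r_A^2&:=c_1\big(\ell^2+\sigma^2\log n+\sigma^2\sqrt{p\log n}\big),\label{eq:rA}\\
r_B^2&:=c_1n^{66/T}\big(\ell^2+\sigma^2\log n\big)+\omega^{c_1}\sigma^2\psi.\label{eq:rB}
\end{align}
Let $r_T(m,\ell):=\min(r_A,r_B)$ if $p\ge c_0\log^4n$, and $r_T(m,\ell):=r_A$ otherwise.

\begin{theorem}\label{thm:graph}
Under Hypothesis~\ref{hyp}, suppose that the means are $(m,\ell)$-dense. With probability at least $1-1/n$, the chain contains a graph $\cE$ such that
\[
\cN(\ell)\subset\cE\subset\cN\big(r_T(m,\ell)\big).
\]
\end{theorem}

The connected components of the graphs in the chain form a hierarchy of partitions. For $(m,\ell)$-dense means, this hierarchy thus recovers groups of any shape that are connected in $\cN(\ell)$ and lie more than $r_T(m,\ell)$ apart. For clustered data, taking $T$ to be a small multiple of $\log n$ gives the following.

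\begin{theorem}\label{thm:cluster}
For each $\eta\in(0,1)$ there are constants $C_\eta,n_\eta$ and a choice of $T$, depending only on $\eta$ and $n$, with the following property. Under Hypothesis~\ref{hyp}, let the data be $(\cG,\boldsymbol\mu,\delta)$-clustered with groups of size at least $m\ge2$. If $n\ge n_\eta$, $p\ge c_0\log^4n$ and
\begin{equation}\label{eq:sep}
\Delta^2\ge C_\eta\Big(\delta^2+\sigma^2\log n+\sigma^2\min\big\{n^\eta\psi,\sqrt{p\log n}\big\}\Big),
\end{equation}
then with probability at least $1-1/n$, $\cG$ belongs to the hierarchy. It is then its only partition with $K$ parts.
\end{theorem}

When $\delta$ is small, other values of $T$ reduce the factor $n^\eta$.

\begin{corollary}\label{cor}
Under Hypothesis~\ref{hyp}, let the data be clustered with $m\ge2$ and $\delta\le\sigma\sqrt{\log n}$, in any dimension. For a suitable $T$, the conclusion of Theorem~\ref{thm:cluster} holds when $\Delta^2\ge\sigma^2L_n(1+\min\{\psi,\sqrt p\})$, where
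\begin{enumerate}
\item[(i)] $L_n=\exp(C\sqrt{\log n\log\log n})$ in all cases;
\item[(ii)] $L_n=(\log n)^{C_\eta}$ if $\psi\notin[n^{-\eta},n^\eta]$ and $n\ge n_\eta$, for a fixed $\eta\in(0,1)$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Optimality.} Take groups of comparable sizes. A term of order $\delta^2$ is needed for identifiability, and a term of order $\sigma^2\log n$ is needed for exact recovery; see \cite{royer}. If $K\le n^{1/4-\eta}$ and $pK^2\le n^{1-2\eta}$, then \eqref{eq:sep} contains nothing else, and it is minimax up to the constant. In comparison, \eqref{eq:royer} gives this rate for $K\lesssim\log n$.

For general $p\ge K$, the noise terms of \eqref{eq:sep} match \eqref{eq:cv} up to $n^\eta$ and logarithms. The lower bounds behind \eqref{eq:cv} concern low-degree polynomials, so they are evidence of hardness and not a proof of it. They already hold for $\delta=0$ and a known common variance. In this sense, unequal variances and a spread $\delta\le\Delta/\sqrt{2C_\eta}$ do not change the exponent of the computational threshold.

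Corollary~\ref{cor} proves Conjecture~1 of \cite{cv} outside the window $n^{-\eta}\le\psi\le n^\eta$, with a power of the logarithm that depends on $\eta$. Inside the window we obtain only the factor $n^{o(1)}$. For $p\le K$, the corollary shows that $n\ge K^3p$ observations suffice at separation $\sigma n^{o(1)}$, for all centers. This sample size was conjectured in \cite{cv2}.

\medskip\noindent\textbf{Role of sphericity.} Unlike \cite{royer}, we do not treat general subgaussian noise. Some restriction appears necessary. With a common unknown covariance bounded by $I$, efficient statistical query algorithms need $p^{\Omega(1/\alpha)}$ observations at separation $K^\alpha$ \cite{dkpz}. Note also that \eqref{eq:royer} carries no factor $n^\eta$, so it remains slightly better than \eqref{eq:sep} when $\delta$ is small, $p\gtrsim n$ and $K\le\sqrt n$.

\section{Adaptation to the unknown number of groups}

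For large $\delta$, several nested partitions may satisfy \eqref{eq:sep}, and a hierarchy is the natural answer. In the regime $\delta\le\sigma\sqrt{\log n}$, which includes all spherical mixtures, one level can be selected from the data. Run round $j$ only if
\[
R_j>\widehat r:=2\eps^{-2}n^{33/T}\,\hs\sqrt{\log n},
\]
and let $\widehat\cG$ be the partition into connected components of the last graph obtained.

\begin{theorem}\label{thm:adapt}
Under Hypothesis~\ref{hyp}, let the data be $(\cG,\boldsymbol\mu,\delta)$-clustered with groups of size at least $m\ge2$. Suppose that $p\ge c_0\log^4n$, $\delta\le\sigma\sqrt{\log n}$ and $\Delta>2\delta+r_T(m,2\delta)$. Then $\widehat\cG=\cG$ with probability at least $1-1/n$.
\end{theorem}

The separation conditions of Theorem~\ref{thm:cluster} and Corollary~\ref{cor} imply the one above, for their respective values of $T$. So in this regime, estimating $K$ requires no additional separation.

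\section{Conclusion}

Under spherical Gaussian noise, the term $K$ in \eqref{eq:royer} can be replaced by $K/n^{1/4}$, at the cost of a factor $n^\eta$ on this term and on the dimension term. This holds with $n$ unknown variances and with groups whose radius is proportional to their separation. The result is theoretical: the constants and the degree of the running time are large, and we report no experiments. Three problems remain: to remove the factor $n^{o(1)}$ in the critical window, to make the constant in front of $\delta^2$ independent of $\eta$, and to find a practical version of the tensor test.

\appendix
\section*{Appendix}

\section{Intermediate results}

The means are $(m,\ell)$-dense throughout, and an edge is \emph{short} if it belongs to $\cN(\ell)$. The constants are fixed in the order $c_*,c_2,c_3,c_4,c_0,c_1$, each large enough given the previous ones.

\subsection{Blocks and peeling}

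Let $v$ be a fixed vector, and let $v'$ be a block of $q$ coordinates of its random rotation. Then
\begin{equation}\label{eq:JL}
(1-\eps)|v|^2\le(p/q)|v'|^2\le(1+\eps)|v|^2
\end{equation}
with probability at least $1-2e^{-q/C}$ \cite{dg}. By a union bound over a $1/4$-net, \eqref{eq:JL} holds on the whole span of the means with probability at least $1-2e^{-n}$ when $q\ge c_*n$. If $p\ge c_0\log^4n$, every block has size $q\ge p/(8TJ^2)\gtrsim c_0\log n$. Hence, with probability at least $1-n^{-2}$, \eqref{eq:JL} holds in every block for all $v=\nu_a-\nu_b$, and on the span of the means in every block of size at least $c_*n$.

We fix such a rotation from now on. Given the rotation, the noise is still spherical, and it is independent across blocks and observations.

\begin{lemma}\label{lem:peel}
Let $u^2:=\sigma^2(\log n+\sqrt{p\log n})$. For an absolute constant $C_1\ge1$, the following holds with probability at least $1-n^{-2}$. For every graph containing $\cN(\ell)$, with $R$ the length of its longest edge:
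\begin{enumerate}
\item[(i)] all scores are at most $5R^2+C_1u^2$;
\item[(ii)] if $R\ge C_1(\ell+u)$, the largest score is at least $R^2/2$ and no short edge attains it.
\end{enumerate}
Moreover, if $p\ge c_0\log^4n$, then $\sigma^2\le\hs^2\le16\sigma^2+5\ell^2/p$.
\end{lemma}

We take $c_2:=100C_1^2$. On the event of the lemma, when $p\ge c_0\log^4n$, this gives
\begin{equation}\label{eq:R0}
R_0^2/2\ge25C_1^2u^2.
\end{equation}

\subsection{Control of one round}

\begin{proposition}\label{prop:round}
Condition on everything computed before round $j$. Suppose that $\cN(\ell)\subset\cE_j\subset\cN(R)$, where $R=R_j$, that $\hs\ge\sigma$, and that
\begin{equation}\label{eq:small}
s^2q\ge1,\qquad s^2+\big(\ell/(4R)\big)^2\le\eps^2n^{-33/T}.
\end{equation}
Fix an edge of $\cE_j$. With probability at least $1-n^{-5}$:
\begin{enumerate}
\item[(a)] if the edge is short, it is kept;
\item[(b)] if its length exceeds $R/2$ and $m\ge\omega^{c_4}\tau$, it is deleted.
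\end{enumerate}
\end{proposition}

\subsection{Concentration of the corrected tensor moments}

\begin{lemma}\label{lem:step}
Let $\mathcal P\subset[n]$ and $L\subset[T]$. For $c\in\mathcal P$ and $t\in L$, let $Y_c^t\sim N(\theta_c^t,s_c^2I_q)$ be independent, with $|\theta_c^t|\le1$, $s_c\le s$ and $s^2q\ge1$. Let $F$ take each index of $\mathcal P$ independently with probability $\beta$. Let $W$ be a fixed subspace of $\bigotimes_{t\in L}\R^q$ of dimension at most $n^2$. Define
\[
A:=\sum_{c\in\mathcal P}\Big[\bigotimes_{t\in L}\E M(Y_c^t)\Big]_W,\qquad
N_c:=\Big[\bigotimes_{t\in L}\big(\theta_c^t(\theta_c^t)^\top+4s^2I\big)\Big]_W,
\]
and let $B\ge\max_c\tr N_c$. Then $\tr A\le n$, and $v^\top Av\ge\sum_{c\in\mathcal P}\langle v,\bigotimes_{t\in L}\theta_c^t\rangle^2$ for $v\in W$. For $\gamma\in(0,1]$, with probability at least $1-2n^{-6}$,
\[
A-\zeta I\pe[\widehat C(F,L,\gamma)]_W\pe A+2\gamma\sum_{c\in\mathcal P}N_c+\zeta I,\qquad \zeta:=\omega^CB/\gamma.
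\]
\end{lemma}

We shall also use the following count. If $G\pe G'+(\tau/2)I$ with $G'$ positive semidefinite, then
\begin{equation}\label{eq:count}
G\text{ has at most }2\tr(G')/\tau\text{ eigenvalues larger than }\tau.
\end{equation}

\section{Main proofs}

\subsection{Proof of Theorem \ref{thm:graph}}\label{sec:proofmain}

Write $r=r_T(m,\ell)$ and work on the event of Lemma~\ref{lem:peel}. We show that no short edge is deleted while some edge is longer than $r$, and that all edges longer than $r$ are eventually deleted. The first graph of the chain contained in $\cN(r)$ then has the required property.

\medskip\noindent\emph{Peeling.} Suppose that the current graph contains $\cN(\ell)$ and that its longest edge has length $R>r$. If $p<c_0\log^4n$, then $R>r_A\ge C_1(\ell+u)$. By Lemma~\ref{lem:peel}(ii), the deleted edge is not short. Peeling runs until the graph is empty, so this case is settled.

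Now let $p\ge c_0\log^4n$. We have $R>r\ge2C_1\ell$. If peeling continues, then $5R^2+C_1u^2\ge R_0^2/2$, so $R\ge2C_1u$ by \eqref{eq:R0}. Again the deleted edge is not short. If peeling stops, then $R\le R_0$, since otherwise (ii) would give a score of at least $R^2/2>R_0^2/2$.

It remains to treat the case where $\cN(\ell)\subset\cE_0\subset\cN(R_0)$ and $r<R_0$. The bound on $\hs$ gives $r^2<R_0^2\lesssim\sigma^2\sqrt{p\log n}+\ell^2$, with a constant independent of $c_1$. For $c_1$ large this excludes $r=r_A$. Since $r^2\ge c_1\ell^2$, it also forces $\ell^2\le\sigma^2\sqrt{p\log n}$. Thus
\begin{equation}\label{eq:case}
r=r_B,\qquad \hs\lesssim\sigma,\qquad r^2\lesssim\sigma^2\sqrt{p\log n}.
\end{equation}

\noindent\emph{Parameters of the rounds.} The definition of $J$ gives
\[
\hs^2\log n\le R_J^2\lesssim\hs^2\big(\log n+\sqrt{p\log n}/n^2\big).
\]
Since $\psi\ge\sqrt{p/n}$, it follows from \eqref{eq:case} that $R_J\le r$. In round $j$ we have $p/q\le8T(J-j)^2\le16T2^{J-j}=16TR_j/R_J$. Therefore
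\begin{equation}\label{eq:s}
s^2q\ge\frac{\hs^2p}{16R_0^2}=\frac{\sqrt{p/\log n}}{16c_2}\ge1,\qquad
s^2\le\frac{\hs^2T}{R_JR_j}\le\frac{\hs\sqrt{\log n}}{R_j},\qquad
s^2\lesssim\frac{\hs^2\log^3n}{R_j^2}.
\end{equation}
Suppose that $R_j>r$. The first two bounds and \eqref{eq:rB} give \eqref{eq:small}. The third gives $s^2\psi\le\omega^{C-c_1}$. We can write
\[
\psi=\frac{\sqrt{np}}m+\min\Big\{\frac{n^{3/4}}m,\Big(\frac{n^2p}{m^3}\Big)^{1/4}\Big\}.
\]
So the last two terms in the bracket of \eqref{eq:tau} are each at most $m\,\omega^{(C-c_1)/3}$. Also, \eqref{eq:case} gives $\omega^{c_1}\sqrt{np}/m\lesssim\sqrt{p\log n}$, hence $\sqrt n\le m\,\omega^{C-c_1}$. For $c_1$ large we conclude that $m\ge\omega^{c_4}\tau$.

\medskip\noindent\emph{Induction.} Suppose that $\cN(\ell)\subset\cE_j\subset\cN(R_j)$ and $\cE_j\not\subset\cN(r)$. Then $R_j>r$, so $j<J$ and Proposition~\ref{prop:round} applies. With conditional probability at least $1-n^{-3}$, we get $\cN(\ell)\subset\cE_{j+1}\subset\cN(R_{j+1})$. Hence a graph contained in $\cN(r)$ is reached after at most $J$ rounds. The total probability of failure is at most $2n^{-2}+Jn^{-3}\le1/n$. \qed

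\subsection{Proofs of Theorem \ref{thm:cluster} and Corollary \ref{cor}}

It suffices to check that $\Delta>2\delta+r_T(m,2\delta)$. For Theorem~\ref{thm:cluster}, choose $\alpha\in(0,1)$ with $c_1\alpha\log(e/\alpha)\le\eta$, and take $T=\lfloor\alpha\log n\rfloor$. Since $\omega$ increases with $T$, we have $\omega^{c_1}\le n^\eta$. For large $n$ we also have $T\ge2$ and $n^{66/T}\le e^{132/\alpha}$. Then \eqref{eq:sep} suffices. Uniqueness holds because nested partitions with the same number of parts are equal.

For the corollary, the bound $r_A$ suffices if $p<c_0\log^4n$ or $\sqrt p\le\psi$. Otherwise we use $r_B$. For (i), take $T=\lceil\sqrt{\log n/\log\log n}\,\rceil$, so that $\log\omega$ and $(\log n)/T$ are both $\lesssim\sqrt{\log n\log\log n}$. For (ii), if $\psi>n^\eta$, take $T=\lceil66/\eta\rceil$. Then $n^{66/T}\le\psi$ and $\omega\le(e\log n)^T$. If $\psi<n^{-\eta}$, apply Theorem~\ref{thm:cluster}. \qed

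\subsection{Proof of Theorem \ref{thm:adapt}}

Put $\ell=2\delta\le2\sigma\sqrt{\log n}$. The union of the cliques of $\cG$ is $\cN(\ell)$. By Lemma~\ref{lem:peel}, $\sigma\le\hs\lesssim\sigma$, so $\widehat r\le r_B$ for $c_1$ large. Section~\ref{sec:proofmain} uses only rounds with $R_j>r_B$, and these are all run. The chain therefore reaches $\cN(\ell)$. We check that it stays there.

In the graph $\cN(\ell)$, all scores are at most $20u^2+C_1u^2<R_0^2/2$, so peeling deletes nothing more. In any later round that is run, $R_j>\widehat r\ge\ell$. The bounds \eqref{eq:s} do not rely on \eqref{eq:case}, and with the definition of $\widehat r$ they give \eqref{eq:small}. By Proposition~\ref{prop:round}(a), all edges are kept. The probability of failure is again at most $2n^{-2}+Jn^{-3}$. \qed

\subsection{Proof of Lemma \ref{lem:peel}}

Let $\theta_a=\E X_a^0$. The noise level of $X_a^0$ is at most $2\sigma$. By Gaussian and chi-square tail bounds, with probability at least $1-n^{-3}$, for all distinct $a,b,c,d$,
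\[
\big|\langle X_a^0-X_b^0,X_c^0-X_d^0\rangle-\langle\theta_a-\theta_b,\theta_c-\theta_d\rangle\big|\lesssim u\big(|\theta_a-\theta_b|+|\theta_c-\theta_d|\big)+u^2.
\]
In a score we have $|\nu_c-\nu_d|\le3R$. By \eqref{eq:JL}, an edge of length $\lambda$ thus has score at most $4\lambda R+C(uR+u^2)$. This proves (i).

Let $\{a,b\}$ be a longest edge, and let $c$ and $d$ be neighbors of $a$ and $b$ in $\cN(\ell)$. If $R>2\ell$, the four indices are distinct, and the score of $\{a,b\}$ is at least $(1-\eps)R^2-3\ell R-C(uR+u^2)$. For $R\ge C_1(\ell+u)$ this is at least $R^2/2$, while short edges have score below $R^2/2$. This proves (ii).

Finally, let $p\ge c_0\log^4n$. A noncentral chi-square variable stochastically dominates the central one. So, with probability at least $1-n^{-3}$, for all $a\ne b$,
\[
(\sigma_a^2+\sigma_b^2)p/2\le|X_a^0-X_b^0|^2\le2|\theta_a-\theta_b|^2+8\sigma^2p.
\]
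Taking $\sigma_a=\sigma$ on the left, and a short edge at each vertex on the right, gives the bounds on $\hs$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

The two claims on $A$ follow from \eqref{eq:M}. Write $M_c=[\bigotimes_tM(Y_c^t)]_W$ and $\overline M_c=[\bigotimes_t\overline M(Y_c^t)]_W$. The matrices $\overline M(y)\pm M(y)$ are positive semidefinite. Expanding both tensor products in terms of them shows that $-\overline M_c\pe M_c\pe\overline M_c$. Moreover
\[
\E\overline M(Y_c^t)\pe\theta_c^t(\theta_c^t)^\top+(2s^2+2/q)I\pe\theta_c^t(\theta_c^t)^\top+4s^2I.
\]
By independence of the blocks, $\E\overline M_c\pe N_c$ and $\sum_c\E M_c=A$.

The variable $f=\tr\overline M_c$ is a nonnegative Gaussian polynomial of degree at most $2T$, with mean at most $B$. Hypercontractivity \cite{janson} states that $\|f\|_{L^k}\le(k-1)^T\|f\|_{L^2}$ for $k\ge2$. The case $k=4$ and H\"older's inequality give $\|f\|_{L^2}\le9^T\|f\|_{L^1}$. For $k=2\log n/T$ we obtain
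\[
n^{8/k}\|f\|_{L^k}\le e^{4T}(18\log n/T)^TB\le\omega^CB.
\]
Now write
\[
[\widehat C(F,L,\gamma)]_W=\frac1\beta\sum_{c\in F}(\overline M_c+M_c)-\frac{1-\gamma}\beta\sum_{c\in F}\overline M_c.
\]
Each sum runs over independent positive semidefinite terms indexed by $c\in\mathcal P$, with the factor $\mathbf 1_{c\in F}$ included. Apply Lemma~\ref{lem:chernoff} below to both sums, with $\gamma/4$ in place of $\gamma$. Since $\log n/\beta\le\omega^C$, the deviation of the left side from its mean lies between $\pm(\gamma\sum_c\E\overline M_c+\zeta I)$. This mean is $A+\gamma\sum_c\E\overline M_c$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:round}: the tensor test}

We first fix notation common to both tests. Let $\{a,b\}$ be the edge and $\tilde\nu_c:=\nu_c/(4R)$. The set $\{\tilde\nu_c:c\in S\cup\{a,b\}\}$ has diameter at most $3/4$. A short edge has length at most $\eps$ on this scale, and in case (b) we have $1/8<|\tilde\nu_a-\tilde\nu_b|\le1/4$. The noise level $s_c$ of $Y_c^t$ is at most $s\le1$. Put $x^t:=\E g^t$, so that $|x^t|\le1$. In case (b), let $S_a$ and $S_b$ be the sets of neighbors of $a$ and $b$ in $\cN(\ell)$. They are disjoint subsets of $S$, each of size at least $m-1$.

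Let $\Phi:=|\Pi_{V_T}(g^1\otimes\dots\otimes g^T)|$. The space $V_T$ is independent of $g^1,\dots,g^T$ and has dimension at most $n$. In case (a), \eqref{eq:JL} and \eqref{eq:small} give
\[
\E\Phi^2\le n\prod_t\big(|x^t|^2+2s^2\big)\le n^{-32}(2\eps^2)^T.
\]
Since $2\eps^2\cdot800^2\le1$, Markov's inequality bounds the probability of deletion by $n^{-6}$. We turn to case (b).

\medskip\noindent\emph{Step 1: centering.} We have $m\ge\sqrt n$, and an index avoids all folds with probability at least $1/2$. By Chernoff's bound, with probability at least $1-n^{-6}$, $|F_{-1}|\ge\beta m/2$ and each of $S_a,S_b$ has at least $m/4$ elements outside all folds. With conditional probability at least $1-n^{-6}$, the average noise over $F_{-1}$ has, in every block, squared norm at most $4s^2q/(\beta m)$. This is at most $\eps^2$, because $s^2q\lesssim s^2\sqrt{nq}\le\tau\le m/\omega^{c_4}$.

Condition on $F_{-1}$ and its observations. For $c\in S\setminus F_{-1}$, let $\theta_c^t$ be the mean of the recentered vector $Y_c^t$. Then $|\theta_c^t|\le\frac34\sqrt{1+\eps}+\eps\le1$.

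Let $\bar\nu$ be the average of the $\tilde\nu_c$ over $F_{-1}$. The numbers $\langle\tilde\nu_a-\tilde\nu_b,\tilde\nu_a-\bar\nu\rangle$ and $\langle\tilde\nu_b-\tilde\nu_a,\tilde\nu_b-\bar\nu\rangle$ add up to more than $1/64$. Exchanging $a$ and $b$ does not change $\Phi$, so we may assume that the first exceeds $1/128$. Replacing $\tilde\nu_a-\bar\nu$ by $\tilde\nu_c-\bar\nu$, for $c\in S_a$, costs at most $\eps$. By polarization and \eqref{eq:JL}, passing to a block costs at most $2\eps$. The noise of the center costs at most $\eps$. Hence
\begin{equation}\label{eq:corr}
\langle x^t,\theta_c^t\rangle\ge1/128-4\eps\ge1/200\qquad(c\in S_a\setminus F_{-1},\ t\in[T]).
\end{equation}

In the next two steps we apply Lemma~\ref{lem:step} to each fold, conditionally on the earlier folds and their observations. The pool $\mathcal P$ is the set of indices not used earlier. It always contains the set $\mathcal P_*$ of indices outside all folds. Put
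\[
\kappa:=n/\tau\le\sqrt n/\omega^{c_3},\qquad d:=\min(q,6\kappa).
\]

\noindent\emph{Step 2: the spaces $U_t$.} Here we can take $B=1+4s^2q\le5s^2q$, and $1/\gamma_0\le1+32s^2\kappa$. Thus
\[
B/\gamma_0\lesssim s^2q+s^4qn/\tau\lesssim\tau/\omega^{c_3},
\]
and $\zeta\le\tau/4$ for $c_3$ large. The matrix $\sum_cN_c$ is the sum of a positive semidefinite matrix of trace at most $n$ and of $4|\mathcal P|s^2I$. Since $8\gamma_0ns^2\le\tau/4$, \eqref{eq:count} shows that at most $6\kappa\le n$ eigenvalues exceed $\tau$. So all of them are kept, and $\dim U_t\le d$. The lower bound of the lemma gives
\begin{equation}\label{eq:U}
\sum_{c\in\mathcal P_*}\langle v,\theta_c^t\rangle^2\le2\tau|v|^2\qquad(v\perp U_t).
\end{equation}

\noindent\emph{Step 3: the spaces $V_t$.} Let $D:=\kappa(6+16T\gamma_1s^2d)$. Then $D\le\kappa(6+96T\kappa)\le n$. Also $\gamma_1s^4\kappa\le5^{-T}/8$, so
\begin{equation}\label{eq:D}
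s^4D\le6s^4\kappa+s^2d\le12s^2\kappa.
\end{equation}
We prove by induction on $t\ge1$ that $\dim V_t\le D$ and that
\begin{equation}\label{eq:V}
\sum_{c\in\mathcal P_*}\langle v,\theta_c^1\otimes\dots\otimes\theta_c^t\rangle^2\le2\tau|v|^2\qquad(v\in W_t,\ v\perp V_t).
\end{equation}

For $k\le T$, compress $\bigotimes_{i\le k}(\theta_c^i(\theta_c^i)^\top+4s^2I)$ to $U_1\otimes\dots\otimes U_k$ and expand the product. Sort the terms by their number of identity factors:
\begin{equation}\label{eq:split}
\begin{gathered}
\text{those with at most one have total trace at most }1+4Ts^2d;\\
\text{those with at least two have total operator norm at most }5^Ts^4.
\end{gathered}
\end{equation}
All terms are positive semidefinite, and both bounds survive compression to $W_k$ or $V_k$.

Use \eqref{eq:split} on $V_{t-1}$, together with the induction hypothesis and \eqref{eq:D}. On $W_t=V_{t-1}\otimes U_t$ we can then take
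\[
B=(1+4Ts^2d+5^Ts^4D)(1+4s^2d)\lesssim5^T(1+s^2\kappa)(1+s^2d).
\]
This choice is also valid for $t=1$, where $V_0$ contributes a factor $1$. Since $1/\gamma_1\le8\cdot5^T(1+s^4\kappa)$, we get
\[
\zeta\le\omega^C\,\Xi,\qquad \Xi:=(1+s^2\kappa)(1+s^2d)(1+s^4\kappa).
\]
If $s^4\kappa\le1$, then $s^2\kappa\le\sqrt\kappa$, and $\Xi\lesssim1+\kappa\lesssim\sqrt n\le\tau/\omega^{c_3}$. If $s^4\kappa>1$, then $s^2\kappa>1$, and $s^2d\ge1$ by \eqref{eq:small}. In that case the definition \eqref{eq:tau} of $\tau$ gives
\[
\Xi\le8s^8\kappa^2d\le48\min\Big\{\frac{s^8n^3}{\tau^3},\frac{s^8n^2q}{\tau^2}\Big\}\lesssim\frac\tau{\omega^{c_3}}.
\]
In both cases $\zeta\le\tau/4$ for $c_3$ large.

Now use \eqref{eq:split} on $W_t$. The terms with at least two identity factors contribute at most $2\gamma_1n5^Ts^4\le\tau/4$ to the operator norm of $2\gamma_1\sum_cN_c$. By \eqref{eq:count}, the number of eigenvalues larger than $\tau$ is at most
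\[
\frac2\tau\big(n+2\gamma_1n(1+4Ts^2d)\big)\le D\le n.
\]
So all of them are kept, and the lower bound of Lemma~\ref{lem:step} gives \eqref{eq:V}. This completes the induction.

\medskip\noindent\emph{Step 4: the signal survives the projections.} Let $z_t:=\Pi_{V_t}(x^1\otimes\dots\otimes x^t)$ and $z_0:=1$. Since $V_t\subset W_t=V_{t-1}\otimes U_t$, we can write
\[
z_{t-1}\otimes x^t=z_t+v_t+z_{t-1}\otimes w_t,
\]
where $v_t\in W_t$ is orthogonal to $V_t$ and $w_t=(I-\Pi_{U_t})x^t$. All these vectors have norm at most one. Tensor this identity with $x^{t+1}\otimes\dots\otimes x^T$, sum over $t$, and take the inner product with $\theta_c^1\otimes\dots\otimes\theta_c^T$. The sum telescopes, and we find
\[
\prod_{t=1}^T\langle x^t,\theta_c^t\rangle\le|z_T|+\sum_{t=1}^T\Big(|\langle v_t,\theta_c^1\otimes\dots\otimes\theta_c^t\rangle|+|\langle w_t,\theta_c^t\rangle|\Big).
\]
Average over $S_a\cap\mathcal P_*$, which has at least $m/4$ elements. By \eqref{eq:corr}, \eqref{eq:U}, \eqref{eq:V} and Cauchy--Schwarz,
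\[
200^{-T}\le|z_T|+2T\sqrt{8\tau/m}.
\]
For $c_4$ large, this yields $|z_T|\ge200^{-T}/2$.

Condition on $V_T$. Jensen's inequality gives $\E\Phi^2\ge|z_T|^2$. By Lemma~\ref{lem:ball} below, the edge is kept with probability at most $2^T(2\cdot4^{-T}n^{-13})^{1/2}\le n^{-6}$. The probabilities of failure add up to at most $(4T+3)n^{-6}\le n^{-5}$. \qed

\subsection{Proof of Proposition \ref{prop:round}: the Gram test}

Write $P_0\mathbf Y^t=\Theta^t+P_0\mathbf E^t$, where $\Theta^t$ is deterministic and $\mathbf E^t$ is the noise matrix. Let $\Lambda$ be the Gram matrix of the centered vectors $\tilde\nu_c$, $c\in S$, so that $\tr\Lambda\le n$. Since \eqref{eq:JL} holds on the span of the means,
\[
(1-\eps)\Lambda\pe\Theta^t(\Theta^t)^\top\pe(1+\eps)\Lambda.
\]
Let $\Gamma=\diag(qs_c^2)$, and let $\Pi$ project onto the row space of $\Theta^1$, which has dimension at most $n$. The matrix $\mathbf E^1$ is $\diag(s_c)$ times a standard Gaussian matrix. The singular values of a standard Gaussian $k\times l$ matrix, $k\le l$, lie within $\sqrt k+h$ of $\sqrt l$ with probability at least $1-2e^{-h^2/2}$ \cite[Corollary 5.35]{vershynin}. Together with scalar tail bounds, this gives, with probability at least $1-n^{-6}$,
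\[
|\mathbf E^1(\mathbf E^1)^\top-\Gamma|_{op}\lesssim s^2\sqrt{nq},\qquad
|\mathbf E^1\Pi|_{op}^2\lesssim s^2n,\qquad
|\widehat\Gamma-\Gamma|_{op}\lesssim1+s^2\sqrt{q\log n}.
\]
For $v\in\R^S$, the cross term in $v^\top Hv$ is bounded in absolute value by $\eps|(\Theta^1)^\top v|^2+\eps^{-1}|\mathbf E^1\Pi|_{op}^2|v|^2$. Hence, for $c_3$ large,
\begin{equation}\label{eq:H}
\tfrac12\Lambda-\tfrac\tau2I\pe H\pe2\Lambda+\tfrac\tau2I.
\end{equation}

From now on write $\Theta,\mathbf E,g,x$ for the objects of the second block, which is independent of $Q$. Let $P$ project onto the range of $Q$. By \eqref{eq:count}, $P$ has rank at most $4n/\tau$. Since $\Theta\Theta^\top\pe4(H+\frac\tau2I)$, we have
\[
|Q\Theta|_{op}\le3,\qquad |(I-P)\Theta|_{op}^2\le6\tau.
\]
Also $Q=QP_0$, so the vector in the test equals $Q\Theta x+Q\Theta(g-x)+Q\mathbf Eg$. The second term is centered Gaussian, and so is the third given $g$. With probability at least $1-n^{-6}$, we have $|g|^2\lesssim s^2q$ and
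\[
|Q\Theta(g-x)|^2+|Q\mathbf Eg|^2\lesssim\Big(\frac{s^2n}\tau+\frac{s^4qn}{\tau^2}\Big)\log n.
\]
For $c_3$ large, the statistic is therefore within $\eps$ of $|Q\Theta x|$. In case (a) it is at most $3\eps\sqrt{1+\eps}+\eps<1/400$.

In case (b), take $v=\mathbf 1_{S_a}/|S_a|-\mathbf 1_{S_b}/|S_b|$. This vector has zero sum, $|v|^2\le2/(m-1)$ and $v^\top\Lambda v\le9/16$. The vector $\Theta^\top v$ is within $3\eps$ of $x$, and $|x|\le1/3$. So
\[
\langle v,\Theta x\rangle\ge(1-\eps)/64-\eps\ge1/100.
\]
For $c_4$ large, $|\langle v,(I-P)\Theta x\rangle|\le\sqrt{12\tau/(m-1)}\le\eps$. The matrix $H+\frac\tau2I$ is positive semidefinite and commutes with $P$. By \eqref{eq:H},
\[
v^\top PHPv\le v^\top(H+\tfrac\tau2I)v\le2v^\top\Lambda v+\tau|v|^2\le4.
\]
Cauchy--Schwarz then gives $|\langle v,P\Theta x\rangle|\le2|Q\Theta x|$. So the statistic is at least $(1/100-\eps)/2-\eps>1/400$, and the edge is deleted. \qed

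\section{Concentration and small-ball controls}

\begin{lemma}\label{lem:chernoff}
Let $(Q_c)$ be at most $n$ independent positive semidefinite random matrices of size at most $n^2$. Suppose that $\|\tr Q_c\|_{L^k}\le B$ for some $k\ge2$. For $\gamma\in(0,1]$, with probability at least $1-n^{-6}$,
\[
\pm\sum_c(Q_c-\E Q_c)\pe\gamma\sum_c\E Q_c+\frac{28\,n^{8/k}B\log n}\gamma I.
\]
\end{lemma}

\begin{proof}
Let $h=n^{8/k}B$ and $Q_c'=Q_c\mathbf 1\{\tr Q_c\le h\}$. By Markov's inequality, $Q_c'=Q_c$ for all $c$ with probability at least $1-n^{-7}$. Also $\sum_c\E\tr(Q_c-Q_c')\le nB^k/h^{k-1}\le h$.

The matrix Bernstein inequality \cite{tropp} concerns independent centered symmetric $N\times N$ matrices of norm at most $b$, whose second moments have a sum of norm at most $v$. It states that their sum has norm at least $x$ with probability at most $2N\exp(-x^2/(2v+2bx/3))$.

Put $\lambda=27h\log n/\gamma^2$ and $G=\sum_c\E Q_c'+\lambda I$. The matrices $G^{-1/2}Q_c'G^{-1/2}$ lie between $0$ and $(h/\lambda)I$, and their means add up to at most $I$. After centering, we can therefore take $b=v=h/\lambda$ and $x=\gamma$. We get $\pm\sum_c(Q_c'-\E Q_c')\pe\gamma G$ with probability at least $1-2n^{-8}$. Adding the truncation error proves the lemma.
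\end{proof}

The last lemma is a multilinear counterpart of the Carbery--Wright inequality \cite{cw}. Its exponent does not deteriorate with the degree.

\begin{lemma}\label{lem:ball}
Let $g^1,\dots,g^T$ be independent Gaussian vectors with arbitrary means. Let $A$ be a linear map and $\Phi=|A(g^1\otimes\dots\otimes g^T)|$, with $\E\Phi^2>0$. For every $h>0$,
\[
\mathbb P[\Phi\le h]\le2^T\big(h^2/\E\Phi^2\big)^{1/4}.
\]
\end{lemma}

\begin{proof}
The squared norm of a Gaussian vector can be written $f=\sum_i(m_i+\lambda_i\xi_i)^2$, with independent standard normal $\xi_i$. For $y\ge0$, the bound $e^{-z}\le(1+2z)^{-1/2}$ gives
\[
\E e^{-yf}=\prod_i\frac{\exp\big(-ym_i^2/(1+2y\lambda_i^2)\big)}{\sqrt{1+2y\lambda_i^2}}
\le\prod_i\frac1{\sqrt{1+2y(\lambda_i^2+m_i^2)}}\le\frac1{\sqrt{1+2y\E f}}=\E e^{-y\xi_1^2\E f}.
\]
Integrating against $y^{-3/4}dy$ yields $\E f^{-1/4}\le\E|\xi_1|^{-1/2}(\E f)^{-1/4}\le2(\E f)^{-1/4}$, because $\E|\xi_1|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$.

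Let $f_t=\E[\Phi^2\mid g^1,\dots,g^t]$. Given $g^1,\dots,g^{t-1}$, it is a positive semidefinite quadratic form in $g^t$ with mean $f_{t-1}$. Thus $\E f_t^{-1/4}\le2\E f_{t-1}^{-1/4}$. Iterating gives $\E\Phi^{-1/2}\le2^T(\E\Phi^2)^{-1/4}$, and Markov's inequality concludes.
\end{proof}

\end{document}
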